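\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sd}{\mathcal{S}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\Rn}{\mathcal{R}_n}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Statistical estimation of the jump rate of the TCP process from counts: minimax rates and the arithmetic of the jump factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the TCP window size process, a Piecewise Deterministic Markov Process which grows at unit speed and is multiplied by a factor $\kappa\in(0,1)$ at an unknown, state dependent rate $\lambda$. Only the number of jumps is recorded, at Poisson inspection times in $[0,n]$. For $\kappa\le 1/2$, the minimax risk for estimating an $s$-H\"older jump rate is shown to be $\exp(-(s+o(1))\sqrt{2\log(1/\kappa)\log n})$. For general $\kappa$, a polynomial rate is attainable if and only if the integers $P(1)$ have greatest common divisor one, where $P$ runs over the polynomials with coefficients in $\{-1,0,1\}$ that vanish at $\kappa$. This holds on a countable dense subset of $(1/2,1)$, which contains $(\sqrt5-1)/2$. The lower bounds remain valid on a regular grid, and when the size is also measured with Gaussian noise.
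\end{abstract}

\section{Introduction}

Piecewise Deterministic Markov Processes (PDMPs), which go back to Davis \cite{Dav}, move along a flow and jump at a rate $\lambda$ that depends on their position. Krell \cite{Kre} studied those which live on the half-line, increase between jumps, and shrink in a deterministic way at each jump. The first example is the TCP window size process \cite{DGR,GRZ}. It grows at unit speed and is multiplied by a factor $\kappa$, usually $1/2$, at each congestion. The same process is the virtual age of a repairable system in Kijima's second model with a constant repair factor \cite{Kij}. One aim of \cite{Kre} was to let the data decide whether the customary choice $\lambda(x)=x$ is correct.

When the jumps are observed exactly, the problem is well understood. Building on \cite{DHKR}, the estimator of \cite{Kre} comes close to the rate $n^{-s/(2s+1)}$ for an $s$-H\"older jump rate. Krell and Schmisser \cite{KS} proved the corresponding lower bound and gave an adaptive estimator. Other estimators are studied in \cite{Fuj,ADG,AM}, and they are compared by Aza\"is and Denis \cite{AD}. All these works assume that the times and positions of the jumps are available. In \cite{AD}, noisy observation on a time grid is singled out as probably the most challenging scheme.

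Here we ask how well $\lambda$ can be estimated when a counter of the jumps is read from time to time, possibly together with a noisy measurement of the size. For the second example of \cite{Kre}, a bacterium which grows exponentially and splits in halves, the flow commutes with the jumps. The counter and the initial size then give the current size. For the TCP process, the size depends on the exact times of all the past jumps, and it is hidden.

We obtain two results. The first is the minimax rate for $\kappa\le1/2$ under Poisson inspection, with the exact constant in the exponent:
\[
\exp\Big(-(s+o(1))\sqrt{2\log(1/\kappa)\,\log n}\Big).
\]
It is slower than every power of $n$ and faster than every power of $\log n$. The second is a necessary and sufficient condition on $\kappa$ for the existence of a polynomial rate. The condition is arithmetic. There is a polynomial rate if $\kappa+\kappa^2=1$. There is none if $\kappa+\kappa^2+\kappa^3=1$, or if $\kappa$ is rational or transcendental. Both behaviours occur in every subinterval of $(1/2,1)$. The negative results also cover noisy observation on a regular grid.

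The mechanism is as follows. Perturb $\lambda$ by $\eps\cos(\omega x+\varphi)$. As a function of the size $j$ jumps earlier, the perturbation oscillates at frequency $\kappa^j\omega$. Averaging over the corresponding unobserved jump time divides its effect by this frequency. The product of these losses is about $\exp(-(\log\omega)^2/(2\log(1/\kappa)))$, and comparing it with $1/n$ gives the first result. If $P(\kappa)=0$ for a polynomial $P$ with coefficients in $\{-1,0,1\}$, the frequencies created at several consecutive jumps can cancel, and the cascade stops after a bounded number of steps. Such a cancellation reveals the phase $\varphi$ only through $e^{\ii\varphi P(1)}$. This leads to the second result.

Counts at inspection times are known in survival analysis as panel count data. There the usual target is the mean function of independent subjects \cite{WZ}, which involves no hidden state. The closest precedent that we know for an arithmetic effect on a minimax rate is the boxcar deconvolution problem of Johnstone and Raimondo \cite{JR}. That problem is linear, and rational relations destroy information. Ours is nonlinear, and algebraic relations create information. The relations $P(\kappa)=0$ are the exact overlaps of the theory of Bernoulli convolutions \cite{Hoc}. Rates between logarithms and powers occur in deconvolution for infinitely smooth targets \cite{BT}, whereas $\lambda$ has finite smoothness here.

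We borrow several classical ideas: Poisson sampling avoids aliasing \cite{SS}; products of independent unbiased estimators give unbiased estimators of power series \cite{BPRF}; and linear forms in independent variables can identify their characteristic functions \cite{Kot}. The hypotheses in the lower bound are approximate Doob transforms.

Section \ref{s2} describes the process. Section \ref{s3} gives the observation scheme, the class of jump rates, the estimator and the main theorems. Section \ref{s4} contains the proofs: upper bounds in Subsections \ref{s42}--\ref{s44}, and lower bounds in Subsections \ref{s45} and \ref{s46}.

\section{PDMP}\label{s2}

The following assumption is in force throughout.

\begin{assumption}
The process $X$ starts from $x_0\ge0$, follows the flow $\phi(x,t)=x+t$, and jumps from $x$ to $\kappa x$ at rate $\lambda(x)$. The factor $\kappa\in(0,1)$ is known. The function $\lambda:\R_+\to\R_+$ is measurable and locally bounded.
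\end{assumption}

Let $T_1<T_2<\cdots$ be the jump times, $U_i=X(T_i-)$ the sizes before the jumps, and $N(t)$ the number of jumps in $(0,t]$. We write $\E_z$ for the expectation when $X(0)=z$. The size is an exponential functional of the counter (compare \cite{GRZ}): for $u\le t$,
\begin{equation}\label{expf}
X(t)=\kappa^{N(t)-N(u)}X(u)+\int_u^t\kappa^{N(t)-N(v)}\,dv .
\end{equation}
Put
\[
\Lambda(x)=\int_0^x\lambda,\qquad \beta=e^{-\Lambda},\qquad w_\lambda(x)=\lambda(x)e^{-\Lambda(x)+\Lambda(\kappa x)} .
\]
When $X(0)=z$, the variable $U_1$ has density $\lambda(u)e^{\Lambda(z)-\Lambda(u)}$ on $(z,\infty)$. Hence $(U_1,\dots,U_p)$ has density
\begin{equation}\label{dens}
e^{\Lambda(z)}\,w_\lambda(u_1)\cdots w_\lambda(u_{p-1})\,\lambda(u_p)\beta(u_p)
\quad\text{on }\{u_1>z,\ u_i>\kappa u_{i-1}\text{ for }i\ge2\}.
\end{equation}

\section{Statistical estimation of the jump rate}\label{s3}

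\subsection{The observation scheme}

A \emph{design} is a finite set $\Sd\subset[0,n]$ of inspection times, independent of $X$. The integer $n$ tends to infinity. We observe
\begin{equation}\label{obs1}
\big(S,N(S)\big)_{S\in\Sd},
\end{equation}
or the richer data
\begin{equation}\label{obs2}
\big(S,\,N(S),\,X(S)+\tau\zeta_S\big)_{S\in\Sd},
\end{equation}
where $\tau>0$ is fixed and the $\zeta_S$ are independent standard Gaussian variables, independent of $X$.

The \emph{Poisson design} is a Poisson process of fixed intensity $\varrho>0$. A design is \emph{moderate} if, for some constant $a$ and with probability tending to one, no interval of length one contains more than $(\log n)^a$ inspections. The Poisson design and the regular grids of fixed step are moderate.

\subsection{Class of functions}

Fix $s,r>0$ and a compact interval $\D\subset(0,r)$ of positive length. We denote by $\mathcal H^s([0,r])$ the H\"older space of order $s$, whose norm is the sum of the supremum norm and the H\"older seminorm.

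\begin{definition}
Given $0<L_0<1<L_1$ and $M>1$, let $\F$ be the class of jump rates such that
\[
L_0\min(x,1)\le\lambda(x)\le L_1(1+x)\quad\text{for all }x\ge0,\qquad \|\lambda\|_{\mathcal H^s([0,r])}\le M .
\]
\end{definition}

The class contains $\lambda=1$, and it contains $\lambda(x)=x$ when $M$ is large enough. The minimax risk is
\[
\Rn=\inf_{\widehat\lambda_n}\ \sup_{\lambda\in\F}\ \E\big[\|\widehat\lambda_n-\lambda\|^2_{L^2(\D)}\big]^{1/2}.
\]
Estimators may be randomized; by Jensen's inequality this does not change $\Rn$.

Throughout, $n$ is large and
\[
\ell=\lceil(\log n)^2\rceil .
\]
The positive constants $c$, $C$ and those implied by $\lesssim$ depend neither on $n$ nor on $\lambda\in\F$.

\subsection{Arithmetic of the jump factor}

\begin{definition}
Let $g(\kappa)\ge0$ be the greatest common divisor of the integers $P(1)$, where $P$ runs over the polynomials with coefficients in $\{-1,0,1\}$ such that $P(\kappa)=0$. If all these integers vanish, then $g(\kappa)=0$.

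For $\vartheta\in(0,1)$, we call $\kappa$ \emph{$\vartheta$-separated} if there is $c>0$ such that $|P(\kappa)|\ge c\,\vartheta^{\deg P}$ for every monic polynomial $P$ with coefficients in $\{0,\pm1,\pm2\}$.
\end{definition}

\begin{prop}\label{arith}
\begin{enumerate}
\item[(a)] We have $g(\kappa)=0$ if $\kappa\le1/2$, if $\kappa$ is transcendental, or if $\kappa$ is $\vartheta$-separated for some $\vartheta$.
\item[(b)] A rational $\kappa$ with reduced denominator $k$ is $(1/k)$-separated. Lebesgue-almost every $\kappa$ is $\vartheta$-separated for some $\vartheta$.
\item[(c)] We have $g(\kappa)=1$ if $\kappa+\kappa^2=1$, and $g(\kappa)=2$ if $\kappa+\kappa^2+\kappa^3=1$. The set $\{g=1\}$ is countable and dense in $(1/2,1)$.
\end{enumerate}
\end{prop}

\subsection{Construction of a nonparametric estimator}\label{s34}

We work with the Poisson design and the data \eqref{obs1}. The estimator waits for a rare pattern of counts which locates the hidden size. It then corrects the remaining location error by a Taylor expansion, whose terms can be estimated thanks to \eqref{expf}. Its parameters are positive integers $R,G,q,n_0$, with $m:=RG\le\log n$ and $q\le\log n$.

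Colour the inspections independently, with colour $0$ with probability $1/2$ and with each of the colours $1,\dots,\ell$ with probability $1/(2\ell)$. This gives independent Poisson processes $\Sd_0,\dots,\Sd_\ell$, the last $\ell$ of which have intensity $\varrho'=\varrho/(2\ell)$. Cut $[0,n]$ into $\lfloor n/(2\ell)\rfloor$ blocks of length $2\ell$. We describe the construction in the block $[0,2\ell]$; the others are treated by translation.

For $1\le j\le G$, let $\Delta_j=\kappa^{Rj}/6$. Let $t_j^-$ and $t_j^+$ be the first points of $\Sd_0$ in
\[
(\ell+j-3\Delta_j,\ \ell+j-2\Delta_j]\qquad\text{and}\qquad(\ell+j-\Delta_j,\ \ell+j]
\]
respectively. The block is \emph{successful} if all these points exist and
\[
N(t_j^+)-N(t_j^-)=R\quad(1\le j\le G),\qquad N(t_{j+1}^-)=N(t_j^+)\quad(1\le j<G).
\]
In that case we put
\[
t_*=t_G^+,\qquad x_*=\sum_{j=1}^{G-1}\kappa^{Rj},\qquad
\widehat X_i=\frac1{\varrho'}\sum_{S\in\Sd_i\cap[0,t_*]}\kappa^{N(t_*)-N(S)} .
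\]

Let $p\ge1$ be a fixed integer and let $\psi:\R\times[0,pr]^p\to\mathbb C$ be smooth. We associate with $\psi$ the functional of the path
\[
\Phi_\psi(z)=\int_{[0,pr]^p}\psi(z,t)\prod_{i=1}^p\one_{\{N(t_i)<i\}}\,dt ,
\]
and, in a successful block, the statistic
\[
\widehat\Phi_\psi=\sum_{k=0}^{q-1}\frac{\prod_{i=1}^k(\widehat X_i-x_*)}{k!\,(\varrho')^{p}}
\sum_{t}\partial_z^k\psi(x_*,t)\prod_{i=1}^p\one_{\{N(t_*+t_i)-N(t_*)<i\}} .
\]
The inner sum is over the $t\in[0,pr]^p$ such that $t_*+t_i\in\Sd_{q+i}$ for all $i$. Let $\widehat\theta(\psi)$ be the average of $\widehat\Phi_\psi$ over the first $n_0$ successful blocks, or $0$ if there are fewer than $n_0$.

\begin{prop}\label{device}
There is a constant $C_0$ with the following property. Suppose that
\begin{equation}\label{pin}
n_0\le\frac{n\pi_n}{8\ell},\qquad\text{where}\quad\pi_n=e^{-C_0GR^2}\kappa^{R(R+2)G(G+1)/2}.
\end{equation}
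For every $\lambda\in\F$ there are an event $\Omega$ with $\PP(\Omega^c)\lesssim1/n_0$ and a random variable $W\ge1$, neither depending on $\psi$, such that the following holds. Assume that $|\partial_z^k\psi|\le A\,k!\,B^k$ for $0\le k\le q$, with $B\ge1$, and that for some number $\theta(\psi)$,
\begin{equation}\label{fact}
\E_z[\Phi_\psi(z)]=\theta(\psi)\,e^{\Lambda(z)}\qquad\text{for }0\le z\le x_*+3\ell\kappa^m .
\end{equation}
Then
\[
\E\Big[\one_\Omega\big|\widehat\theta(\psi)/W-\theta(\psi)\big|^2\Big]^{1/2}
\lesssim A\Big((2B\ell\kappa^m)^q+(B\ell^2)^{q+p}n_0^{-1/2}\Big).
\]
\end{prop}

The unobserved factor $W$ disappears in quotients. Let $K$ be a smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. For a bandwidth $h$, put $K_h=h^{-1}K(\cdot/h)$ and $\psi_y(z,t)=K_h(z+t-y)$, with $p=1$. Our estimator is
\begin{equation}\label{est}
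\widehat\lambda_n(y)=\text{the point of $[0,M]$ nearest to }\ \frac{\widehat\theta(\partial_t\psi_y)}{\widehat\theta(\psi_y)},\qquad y\in\D .
\end{equation}
A quotient with zero denominator is read as $0$.

\subsection{Rate of convergence}

\begin{theorem}\label{thup}
For the Poisson design, the data \eqref{obs1} and every $\kappa\in(0,1)$, estimators of the form \eqref{est} give
\[
\Rn\le\exp\Big(-(s+o(1))\sqrt{2\log(1/\kappa)\log n}\Big).
\]
\end{theorem}

\begin{theorem}\label{thlow}
Consider any moderate design and the data \eqref{obs2}. If $\kappa\le1/2$, then
\[
\Rn\ge\exp\Big(-(s+o(1))\sqrt{2\log(1/\kappa)\log n}\Big).
\]
If $\kappa\in(0,1)$ is $\vartheta$-separated, the same bound holds with $\vartheta$ in place of $\kappa$.
\end{theorem}

For the Poisson design, with or without noisy sizes, the two bounds match when $\kappa\le1/2$. This includes the standard TCP process. By Proposition \ref{arith}, $\log(1/\Rn)$ is also of exact order $\sqrt{\log n}$ for every rational $\kappa$ and for almost every $\kappa$. The next theorem shows that this is not so for all $\kappa$.

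\begin{theorem}\label{thar}
\begin{enumerate}
\item[(a)] If $g(\kappa)=1$, then for the Poisson design and the data \eqref{obs1} there is $c>0$ such that $\Rn\lesssim n^{-c}$.
\item[(b)] If $g(\kappa)\ne1$, then for every moderate design and the data \eqref{obs2}, we have $n^c\Rn\to\infty$ for every $c>0$.
\end{enumerate}
\end{theorem}

These statements concern a fixed $\kappa$ and are not uniform in $\kappa$. We do not determine the best exponent in Theorem \ref{thar}(a), nor the exact constant in front of $\sqrt{\log n}$ when $\kappa>1/2$. For the regular grid we prove only the lower bounds.

\section{Proof}\label{s4}

\subsection{Proof of Proposition \ref{arith}}

(a) If $\kappa\le1/2$, the lowest term of a nonzero polynomial with coefficients in $\{-1,0,1\}$ strictly dominates the sum of the others at $\kappa$. The two other cases follow from the definitions.

(b) Let $\kappa$ have reduced denominator $k$. If $P$ is monic with integer coefficients, then $k^{\deg P}P(\kappa)$ is a nonzero integer.

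For the second claim, let $0<b<1$. Consider the polynomials $P$ with coefficients in $\{0,\pm1,\pm2\}$ and $P(0)\neq0$. They are uniformly bounded on the complex disc of radius $(1+b)/2$, and $|P(0)|\ge1$. For such a family, Cartan's estimate \cite[Lecture 11]{Lev} bounds the measure of $\{x\in[0,b]:|P(x)|\le t\}$ by $Ct^c$, uniformly in $P$. At most $5^d$ of them are monic of degree $d$. Choose $\vartheta_0$ with $5\vartheta_0^c<1$. By the Borel--Cantelli lemma, almost every transcendental $\kappa<b$ satisfies $|P(\kappa)|\ge c(\kappa)\vartheta_0^{\deg P}$ for all the monic ones. Allowing for factors $x^j$, such a $\kappa$ is $\kappa\vartheta_0$-separated.

(c) The polynomial $x^2+x-1$ takes the value $1$ at $1$. The polynomial $x^3+x^2+x-1$ takes the value $2$. It is monic and irreducible, so it divides in $\mathbb Z[x]$ every integer polynomial that vanishes at its root.

Countability is clear. For $\kappa\in(1/2,1)$, the greedy algorithm gives $1=\sum_{i\ge1}d_i\kappa^i$ with $d_i\in\{0,1\}$. The polynomials $P_j(x)=1-(1-x^j)\sum_{i=1}^jd_ix^i$ have coefficients in $\{-1,0,1\}$, and $P_j(1)=1$. They converge on $(0,1)$ to a function which changes sign at $\kappa$. So they have roots tending to $\kappa$. \qed

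\subsection{Proof of Proposition \ref{device}}\label{s42}

If there is no jump in $(u,u+v]$, then $X(u+v)\ge v$. So, whatever the past, a time interval of length one contains a jump with probability at least $1-e^{-L_0/2}$. Consequently
\begin{equation}\label{forget}
\E\big[\kappa^{N(u+t)-N(u)}\,\big|\,X(v),\,v\le u\big]\le Ce^{-ct}.
\end{equation}
Below, times are measured from the beginning of the current block, where the size is at most $x_0+n$.

\begin{proof}[Probability of success]
By \eqref{expf} and \eqref{forget}, given the previous blocks, $X(\ell)\le C$ with probability at least $1/2$. Consider then the paths which have exactly $R$ jumps in each interval $(\ell+j-2\Delta_j,\ell+j-\Delta_j]$ and no other jump in $(\ell,\ell+G]$. Along them the size is bounded by a constant. It is at least $1/2$ before each group of jumps, so every jump occurs at a rate at least $L_0\kappa^R/2$. These paths therefore have probability at least
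\[
e^{-CG}\prod_{j=1}^G\frac{(L_0\kappa^R\Delta_j/2)^R}{R!}.
\]
Independently, the points $t_j^\pm$ exist with probability at least $\prod_j(c\Delta_j)^2$. For $C_0$ large enough, each block is thus successful with conditional probability at least $\pi_n$. The number of successes dominates a binomial variable of mean at least $2n_0$. By Chebyshev's inequality, it is less than $n_0$ with probability at most $2/n_0$.

Let $\Omega$ be the event that there are at least $n_0$ successes and that $\kappa^{N(\ell)-N(0)}X(0)\le\kappa^m/n$ in every block. By \eqref{forget} and Markov's inequality, $\PP(\Omega^c)\lesssim1/n_0$.
\end{proof}

\begin{proof}[Location of the size]
In a successful block, let $\widetilde X=\int_0^{t_*}\kappa^{N(t_*)-N(v)}dv$. The interval $[0,t_1^-]$ contributes at most $(\ell+1)\kappa^m$. Each $[t_j^-,t_j^+]$ contributes at most $3\Delta_j\kappa^{R(G-j)}=\kappa^m/2$. Each $[t_j^+,t_{j+1}^-]$ contributes $\kappa^{R(G-j)}$, up to an error of at most $\kappa^m/2$. Hence
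\begin{equation}\label{loc}
|\widetilde X-x_*|\le2\ell\kappa^m,\qquad\text{and on }\Omega,\quad0\le X(t_*)-\widetilde X\le\kappa^m/n .
\end{equation}
\end{proof}

\begin{proof}[End of the proof of Proposition \ref{device}]
On $\Omega$, let $W$ be the average of $e^{\Lambda(X(t_*))}$ over the retained blocks; elsewhere let $W=1$. In a retained block, let $\Phi$ be the functional $\Phi_\psi$ of the path after $t_*$, and put
\[
\overline\Phi=\sum_{k<q}\Phi^{(k)}(x_*)\frac{(\widetilde X-x_*)^k}{k!}.
\]
On $\Omega$, the difference $\widehat\theta(\psi)-W\theta(\psi)$ is the average of $I+II+III$, where
\[
I=\widehat\Phi_\psi-\overline\Phi,\qquad II=\overline\Phi-\Phi(X(t_*)),\qquad III=\Phi(X(t_*))-\theta(\psi)e^{\Lambda(X(t_*))}.
\]

Condition on $X$ and $\Sd_0$. By Campbell's formula and the independence of the colours, the terms $I$ of the different blocks are independent and centred. Each $\widehat X_i-x_*$ has second moment at most $\ell^4$. So does the number of points of $\Sd_{q+i}$ in $[t_*,t_*+pr]$, divided by $\varrho'$. The conditional $L^2$ norm of $\widehat\Phi_\psi$ is therefore at most $\sum_{k<q}AB^k\ell^{2(k+p)}\le A(B\ell^2)^{q+p}$. The average of the terms $I$ contributes at most $A(B\ell^2)^{q+p}n_0^{-1/2}$.

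By Taylor's formula and \eqref{loc}, $|II|\lesssim A(2B\ell\kappa^m)^q+AB/n$ on $\Omega$.

Finally, condition on $\Sd_0$ only. Whether a block is retained is known at time $t_*$, and $\Phi$ depends on the path up to time $t_*+pr<2\ell$. By the Markov property, \eqref{fact} and \eqref{loc}, the terms $III$ coincide on $\Omega$ with martingale differences. These are bounded by $CA$, and at most $n_0$ of them are nonzero. They contribute at most $CAn_0^{-1/2}$. It remains to divide by $W\ge1$.
\end{proof}

\subsection{Proof of Theorem \ref{thup}}

We use an elementary inequality. Suppose that $\theta_1/\theta_0$ belongs to a closed convex subset of the disc of radius $M'$, and let $\Pi$ be the projection on this subset. Then
\begin{equation}\label{quot}
\Big|\Pi\Big(\frac{z_1}{z_0}\Big)-\frac{\theta_1}{\theta_0}\Big|\le4(1+M')\,\frac{|z_1-\theta_1|+|z_0-\theta_0|}{|\theta_0|},
\end{equation}
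as one sees by treating separately the case $|z_0-\theta_0|>|\theta_0|/2$.

Fix $\eta\in(0,1/2)$ and an integer $R\ge2/\eta$ such that $\kappa^R/(1-\kappa)<\frac12\inf\D$. Take
\[
G=\Big\lfloor\frac{1-\eta}R\sqrt{\frac{2\log n}{\log(1/\kappa)}}\Big\rfloor,\qquad h=\kappa^{(1-\eta)m},\qquad q=\Big\lceil\frac{s+3}\eta\Big\rceil,\qquad n_0=\lceil n^\eta\rceil .
\]
Then $\pi_n\ge n^{-(1+\eta)(1-\eta)^2+o(1)}$, so \eqref{pin} holds.

Let $y\in\D$ and $0\le z\le x_*+3\ell\kappa^m$. Then $[y-h,y+h]\subset[z,z+r]$. Starting from $z$, the probability that $N(t)=0$ is $e^{\Lambda(z)}\beta(z+t)$. Hence \eqref{fact} holds for $\psi_y$ and $\partial_t\psi_y$, and an integration by parts gives
\[
\theta(\psi_y)=\int K_h(u-y)\beta(u)\,du,\qquad\theta(\partial_t\psi_y)=\int K_h(u-y)\lambda(u)\beta(u)\,du .
\]
The functions $\beta$ and $\lambda\beta$ stay in a bounded subset of $\mathcal H^s([0,r])$. The two integrals are therefore $\beta(y)+O(h^s)$ and $\lambda(y)\beta(y)+O(h^s)$.

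Apply Proposition \ref{device} with $A=Ch^{-2}$ and $B=1/h$. Since $1/h=n^{o(1)}$, its bound is at most
\[
Ch^{-2}(2\ell\kappa^{\eta m})^q+n^{-\eta/2+o(1)}\lesssim h^s .
\]
Now use \eqref{quot} with $\theta_0=\beta(y)\ge e^{-Mr}$ and $\theta_1=\lambda(y)\beta(y)$. We get
\[
\sup_{y\in\D}\E\big[(\widehat\lambda_n(y)-\lambda(y))^2\big]\lesssim h^{2s}+\PP(\Omega^c)\lesssim h^{2s}.
\]
As $\log(1/h)\sim(1-\eta)^2\sqrt{2\log(1/\kappa)\log n}$ and $\eta$ is arbitrary, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thar}(a)}\label{s44}

Choose a finite set $\mathcal P$ of nonzero polynomials with coefficients in $\{-1,0,1\}$, vanishing at $\kappa$, such that the integers $P(1)$ have greatest common divisor one. Let $n_\pm(P)$ be the number of coefficients of $P$ equal to $\pm1$.

\begin{lemma}\label{inv}
Let $\Gamma(\zeta)=\big(\zeta^{n_+(P)}\overline\zeta^{\,n_-(P)}\big)_{P\in\mathcal P}$ and $k=\max_{\mathcal P}(n_++n_-)$. On the closed unit disc,
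\[
|\zeta-\zeta'|\lesssim|\Gamma(\zeta)-\Gamma(\zeta')|^{1/k}.
\]
\end{lemma}

\begin{proof}
Write $\zeta=\rho e^{\ii\alpha}$ and $\zeta'=\rho'e^{\ii\alpha'}$ with $\rho\ge\rho'$. We may assume that $\rho>0$ and that $\delta=|\Gamma(\zeta)-\Gamma(\zeta')|\le1$. Comparing moduli gives $\rho-\rho'\le\delta^{1/k}$. Since $n_+-n_-=P(1)$, we also have $\rho^k|e^{\ii(\alpha-\alpha')P(1)}-1|\le2\delta$ for all $P\in\mathcal P$. B\'ezout's identity gives $|e^{\ii(\alpha-\alpha')}-1|\lesssim\delta\rho^{-k}$. Hence $\rho|e^{\ii\alpha}-e^{\ii\alpha'}|\lesssim\min(\rho,\delta\rho^{1-k})\le\delta^{1/k}$.
\end{proof}

Take $G=1$, so that $x_*=0$. Take $R=m=q=\lfloor\eta\sqrt{\log n}\rfloor$ and $n_0=\lceil\sqrt n\rceil$. Since $\pi_n\ge e^{-Cm^2}$, condition \eqref{pin} holds if the constant $\eta>0$ is small. Put $d=\sup\D$ and $y_n=\kappa^{m/2}$, and note that $1/y_n=n^{o(1)}$. We first estimate $w_\lambda$ on $[y_n,d]$ and then recover $\lambda$.

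\begin{proof}[Cancellation of the frequency]
Choose $\nu<1$ with $\nu^3>\kappa$ and $d/\nu<r$. Let $\chi:\R\to[0,1]$ be a Gevrey cut-off function, equal to $1$ on $[\nu,1]$, supported in $[\nu^2,1/\nu]$, and such that $|\chi^{(k)}|\le C^{k+1}(k!)^2$ for all $k$. For $y\in[y_n,d]$, put
\[
\chi_y=\chi(\cdot/y),\qquad f_y(\xi)=\int e^{\ii\xi u}\chi_y(u)w_\lambda(u)\,du .
\]
Let $\sigma=(\sigma_1,\dots,\sigma_{p-1})$ be either the empty word, or the word $(0)$, or the list of coefficients of some $P(x)=\sum_i\sigma_ix^{i-1}$ in $\mathcal P$. Define $u_1=z+t_1$ and $u_i=\kappa u_{i-1}+t_i-t_{i-1}$. Put
\[
F(z,t)=\prod_{i=1}^p\chi_y(u_i)\ \exp\Big(\ii\xi\sum_{i=1}^{p-1}\sigma_iu_i\Big),\qquad\psi=\partial_{t_1}\cdots\partial_{t_p}F .
\]
For $0\le z\le3\ell\kappa^m$ we have $z<\nu^2y$. On the support of $F(z,\cdot)$, the inequalities $u_1>z$ and $u_i>\kappa u_{i-1}$ then hold automatically, and $0<t_1<\dots<t_p<pr$. Since $N(t_i)<i$ means $t_i<T_i$, we get $\Phi_\psi(z)=F(z,T_1,\dots,T_p)$. By \eqref{dens}, condition \eqref{fact} holds with
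\[
\theta(\psi)=\theta_\sigma(\xi):=\Big(\int\chi_y\lambda\beta\Big)\prod_{i=1}^{p-1}f_y(\sigma_i\xi).
\]

The coefficient of $z$ in the phase of $F$ is $\xi\sum_i\sigma_i\kappa^{i-1}=0$. Derivatives in $z$ thus fall only on the cut-offs, and
\[
|\partial_z^k\psi|\le C^{k+1}((k+p)!)^2\,y^{-k-p}(1+|\xi|)^p .
\]
For $k\le m$ this is at most $A\,k!\,B^k$, with $A=C((1+|\xi|)/y_n)^p$ and $B=Cm/y_n$. The bound of Proposition \ref{device} becomes
\[
(1+|\xi|)^p\,n^{o(1)}\big(\kappa^{m^2/2}+\kappa^{-m^2/2}n^{-1/4}\big).
\]
If $\eta$ is small, there is $c_1>0$ such that this is at most $n^{-2c_1}$ for all $|\xi|\le n^{c_1}$.
\end{proof}

\begin{proof}[Estimation of $w_\lambda$]
We have $f_y(0)=\theta_{(0)}(0)/\theta_\emptyset(0)$. The coordinates of $\Gamma(f_y(\xi)/f_y(0))$ are the quotients $\theta_\sigma(\xi)/\theta_\sigma(0)$ for the words coming from $\mathcal P$. All these quotients are bounded, and their denominators are at least $(cy_n^2)^p=n^{-o(1)}$. By \eqref{quot}, they can be estimated with root mean square error at most $n^{-c_1}$, after decreasing $c_1$ if necessary.

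Choose a point of the unit disc whose image under $\Gamma$ is nearest to the estimated vector, and multiply it by the estimate of $f_y(0)$. By Lemma \ref{inv} and Jensen's inequality, this estimates $f_y(\xi)$ with root mean square error at most $n^{-c_2}$, for some $0<c_2\le c_1$. The bound is uniform in $y\in[y_n,d]$ and $|\xi|\le n^{c_2}$.

The function $\chi_yw_\lambda$ is supported in $[0,r]$ and is H\"older of order $s'=\min(s,1)$, with norm at most $C/y_n$. Fourier inversion over $|\xi|\le n^{c_2}$ and Plancherel's identity give an estimator of it with $L^2$ risk at most $C(n^{-c_2/2}+n^{-c_2s'}/y_n)$. It coincides with $w_\lambda$ on $[\nu y,y]$, and $O(m)$ such intervals cover $[y_n,d]$. We obtain an estimator $\widehat w$ and $c_3>0$ with
\begin{equation}\label{west}
\E\big[\|\widehat w-w_\lambda\|^2_{L^2([y_n,d])}\big]^{1/2}\le n^{-c_3}.
\end{equation}
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thar}(a)]
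Let $\lambda,\mu\in\F$ and $\delta=\|w_\lambda-w_\mu\|_{L^2([y_n,d])}$. The identity $\lambda(x)=w_\lambda(x)\exp(\int_{\kappa x}^x\lambda)$ gives, for $x\le d$,
\begin{equation}\label{volt}
|\lambda-\mu|(x)\le C|w_\lambda-w_\mu|(x)+C\int_{\kappa x}^x|\lambda-\mu| .
\end{equation}
Let $e_j$ be the integral of $|\lambda-\mu|$ over $[\kappa^{j+1}d,\kappa^jd]$. Gronwall's lemma on this interval gives $e_j\le C\delta+C\kappa^je_{j+1}$, as long as $\kappa^{j+1}d\ge y_n$. Iterate up to the index $m/2+O(1)$, and bound the last $e_j$ by a constant. Since $\sum_iC^i\kappa^{i(i-1)/2}<\infty$, we get for each fixed $j$
\[
e_j\lesssim\delta+C^m\kappa^{m^2/8}\lesssim\delta+n^{-c}.
\]
A bounded number of these intervals cover $[\kappa\inf\D,d]$. So \eqref{volt} gives
\[
\|\lambda-\mu\|_{L^2(\D)}\lesssim\delta+n^{-c}.
\]
Finally, choose $\widehat\lambda_n\in\F$ which minimizes $\mu\mapsto\|w_\mu-\widehat w\|_{L^2([y_n,d])}$ up to $1/n$. By separability, this can be done measurably. The last display and \eqref{west} show that its risk is polynomially small.
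\end{proof}

\subsection{Two jump rates that cannot be distinguished}\label{s45}

Assume that $g(\kappa)\ne1$. Put $\varphi_1=\pi$ if $g(\kappa)=0$, and $\varphi_1=2\pi/g(\kappa)$ otherwise. Then $e^{\ii\varphi_1}\neq1$, whereas
\begin{equation}\label{phase}
e^{\ii\varphi_1P(1)}=1\quad\text{if $P$ has coefficients in $\{-1,0,1\}$ and }P(\kappa)=0 .
\end{equation}
Let $\omega=\omega_n$ satisfy $e^{c\sqrt{\log n}}\le\omega\le n$. Put
\[
\eps=\omega^{-s}\ell^{-3},\qquad v_\varphi(x)=1+\eps\cos(\omega x+\varphi),\qquad\varphi\in\{0,\varphi_1\}.
\]
Note that $\eps\ell^C\to0$ for every $C$. In this subsection $\PP$ and $\E$ refer to the jump rate $1$, under which $N$ is a standard Poisson process.

\begin{lemma}\label{doob}
There are $\lambda_0,\lambda_{\varphi_1}\in\F$ with $\|\lambda_\varphi-1\|_\infty\lesssim\eps\ell^2$ and $\|\lambda_0-\lambda_{\varphi_1}\|_{L^2(\D)}\gtrsim\eps$, such that the law of the path on $[0,n]$ under $\lambda_\varphi$ has density
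\begin{equation}\label{lr}
c_\varphi\,(1+o(1))\prod_{T_i\le n}v_\varphi(U_i)
\end{equation}
with respect to $\PP$. Here $c_\varphi>0$ is deterministic and may depend on $n$, and the $o(1)$ is uniform over the paths.
\end{lemma}

\begin{proof}
We omit the index $\varphi$. Let $\mathcal W$ be the Banach space of Fourier transforms of complex measures on $\{|\xi|\le\omega/(1-\kappa)\}$, with the total variation norm. The operator
\[
\mathcal Af=f'+v\,f(\kappa\,\cdot)-f
\]
is bounded on $\mathcal W$. Conditioning on the first jump shows that $Q_t=e^{t\mathcal A}$ is given by
\[
Q_tf(x)=\E_x\Big[f(X(t))\prod_{T_i\le t}v(U_i)\Big].
\]
The semigroup $Q^0_t$ obtained for $\eps=0$ consists of contractions of $\mathcal W$, and its generator differs from $\mathcal A$ by an operator of norm at most $\eps$. Thus $\|Q_t-Q_t^0\|\le e^{\eps t}-1$. Define
\[
H=Q_{\ell^2}1,\qquad\lambda(x)=v(x)\frac{H(\kappa x)}{H(x)},\qquad V=\frac{\mathcal AH}H=\frac{H'}H+\lambda-1 .
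\]
We have $\|H-1\|_{\mathcal W}\lesssim\eps\ell^2$. For each fixed $k\ge0$, the $k$th derivatives of $H-1$ and of $\lambda-1$ are therefore $O(\eps\ell^2\omega^k)$, uniformly on $\R_+$. Hence $\|\lambda-1\|_{\mathcal H^s([0,r])}\lesssim1/\ell$, and $\lambda\in\F$.

Since $\mathcal AH=Q_{\ell^2}(v-1)$, we have $|V|\le\eps$, which gives the better bound $|H'|\lesssim\eps\ell^2$. Now $\lambda=v+(H(\kappa\,\cdot)/H-1)+O(\eps^2\ell^2)$. Integrating the middle term by parts, we find
\[
\int_\D(\lambda_{\varphi_1}-\lambda_0)(x)e^{-\ii\omega x}dx=\tfrac12\eps|\D|(e^{\ii\varphi_1}-1)+O(\eps\ell^2/\omega+\eps^2\ell^2).
\]
This proves the separation in $L^2(\D)$.

The density of the path is $\prod_{T_i\le n}\lambda(U_i)\exp(-\int_0^n(\lambda(X(t))-1)dt)$. By the chain rule for $\log H(X(t))$, it equals
\[
\frac{H(X(n))}{H(x_0)}\exp\Big(-\int_0^nV(X(t))\,dt\Big)\prod_{T_i\le n}v(U_i).
\]
As $X(t)\le2n$, it remains to prove that $V$ is constant on $[0,2n]$ up to $o(1/n)$.

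For $0\le k\le\ell$, let $H_k=Q_{k\ell}1$ and $F_k=Q_{k\ell}(v-1)-b_kH_k$, where $b_k$ is chosen so that $F_k(0)=0$. Then $|b_k|\le\eps$, $\|F_k\|_{\mathcal W}\le1$ and $\|F_k'\|_\infty\lesssim n$. Moreover
\[
F_{k+1}=Q_\ell F_k-Q_\ell F_k(0)\,\frac{H_{k+1}}{H_{k+1}(0)} .
\]
Let $e_k$ be the supremum of $|F_k|$ on $I_k=[0,2n+(\ell-k)\ell]$. Starting from $x\in I_{k+1}$ we have $X(\ell)\in I_k$. So $|Q_\ell F_k(x)-Q^0_\ell F_k(x)|\lesssim\eps\ell e_k$ and $|Q_\ell F_k(0)|\le2e_k$. Using the same Poisson process for two starting points in \eqref{expf}, we also get
\[
|Q^0_\ell F_k(x)-Q_\ell^0F_k(0)|\le\|F_k'\|_\infty\,x\,e^{-(1-\kappa)\ell}.
\]
Since $H_{k+1}=1+O(\eps\ell^2)$, it follows that $e_{k+1}\le e_k/2+Cn^2e^{-(1-\kappa)\ell}$. Thus $e_\ell=o(1/n)$. This concludes the proof, because $V-b_\ell=F_\ell/H$.
\end{proof}

We now condition on a moderate design and add the integers to it. We may thus assume that the design is a deterministic set $0=S_0<S_1<\dots<S_{k_n}=n$, which contains the integers and has at most $\ell^a$ points in each interval of length one. All the bounds below are uniform over such designs. Let $\Ob$ be the $\sigma$-field of the counts. Under $\PP$ and given $\Ob$, the jumps in the different \emph{bins} $(S_{k-1},S_k]$ are independent.

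For $S_k\ge\ell$, define $k^-$ by $S_{k^-}=\lfloor S_k\rfloor-\ell$, and call $(S_{k^-},S_k]$ the $k$th \emph{window}. Let $J$ be its number of jumps. Let $A_k$ be the event that $\ell/2\le J\le2\ell$ and that each bin of the window contains at most $\log n$ jumps.

Number the jumps backwards from $S_k$, and let $U_{(j)}$ be the size before the $j$th one. For a word $\sigma\in\{-1,0,1\}^J$, let $|\sigma|$ be its number of nonzero letters, and define the \emph{frequencies}
\[
\xi_0=0,\qquad\xi_j=\kappa\xi_{j-1}+\sigma_j\omega=\omega\sum_{i\le j}\sigma_i\kappa^{j-i},\qquad\xi(t)=\xi_{N(S_k)-N(t)} .
\]
For $t$ in $[S_{k^-},S_k]$ we have
\begin{equation}\label{freq}
\omega\sum_{j\le N(S_k)-N(t)}\sigma_jU_{(j)}=\xi(t)X(t)+\int_t^{S_k}\xi(u)\,du .
\end{equation}
Indeed, both sides vanish at $S_k$, are constant between jumps, and change by the same amount at each jump. Call $\sigma$ \emph{open} if $\xi(S_{k'})\ne0$ for all $k^-\le k'<k$. Put
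\[
\delta_k=\one_{A_k}\sum_{\sigma\text{ open}}\Big(\frac\eps2\Big)^{|\sigma|}\,\Big|\E\Big[\exp\Big(\ii\int_{S_{k^-}}^{S_k}\xi(u)\,du\Big)\Big|\,\Ob\Big]\Big| .
\]
This is a function of the counts in the $k$th window.

\begin{prop}\label{tv}
If $\sum_k\E[\delta_k]\to0$, then the total variation distance between the laws of the counts under $\lambda_0$ and $\lambda_{\varphi_1}$ tends to zero.
\end{prop}

\begin{proof}
Under either jump rate, Poisson tail bounds show that $\bigcap_kA_k$ has probability tending to one. Given the past, the law of the jumps in the $k$th window has, on $A_k$, a density at most $(1+C\eps\ell^2)^{2\ell}e^{C\eps\ell^3}\le2$ with respect to the Poisson law. So the expectation of $\sum_k\delta_k$ also tends to zero under both rates. There are thus numbers $\eta_n\to0$ such that the event
\[
E_n=\bigcap_kA_k\cap\Big\{\sum_k\delta_k\le\eta_n\Big\}\in\Ob
\]
has probability tending to one under both rates. We work on $E_n$, and put
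\[
Z_k^\varphi=\E\Big[\prod_{T_i\le S_k}v_\varphi(U_i)\Big|\,\Ob\Big],\qquad\rho_k=Z_k^{\varphi_1}/Z_k^0 .
\]

Let $S_k\ge\ell$. Write $v_\varphi(u)=\sum_{\sigma=-1}^1(\eps/2)^{|\sigma|}e^{\ii\sigma(\omega u+\varphi)}$. Expand the factors of $Z_k^\varphi$ one bin at a time, backwards from $S_k$. Stop the expansion of a term at the first $S_{k'}<S_k$ where its frequency vanishes, and at $S_{k^-}$ at the latest.

By \eqref{freq}, if the frequency of a term vanishes at $S_{k'}$, then its expanded part depends only on the jump times in $(S_{k'},S_k]$. Its conditional expectation is therefore a multiple of $Z_{k'}^\varphi$. By \eqref{phase}, the multiplier is the same for both values of $\varphi$. The remaining terms correspond to the open words. For these, \eqref{freq} leaves an additional factor $\exp(\ii\xi_JX(S_{k^-}))$, which has modulus one and depends only on the path before the window. Hence
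\[
Z_k^\varphi=\sum_{k^-\le k'<k}a_{k,k'}Z_{k'}^\varphi+r_k^\varphi,\qquad|r_k^\varphi|\le\delta_kZ_{k^-}^\varphi ,
\]
where the $a_{k,k'}$ do not depend on $\varphi$. A term which is not stopped at $S_{k-1}$ has a nonzero letter, so
\[
\sum_{k'<k-1}|a_{k,k'}|\le(1+\eps)^{2\ell}-1\lesssim\eps\ell .
\]
Also $Z^0_{k'}\le(1-\eps)^{-2\ell}Z^0_k\le2Z^0_k$ for $k^-\le k'\le k$. Subtract $\rho_{k-1}$ times the recursion for $\varphi=0$ from the recursion for $\varphi_1$:
\[
Z_k^0(\rho_k-\rho_{k-1})=\sum_{k^-\le k'<k-1}a_{k,k'}Z^0_{k'}(\rho_{k'}-\rho_{k-1})+r_k^{\varphi_1}-\rho_{k-1}r_k^0 .
\]
Let $\Sigma=\sum_{k=1}^{k_n}|\rho_k-\rho_{k-1}|$. Since $\rho_0=1$, we have $\max_k\rho_k\le1+\Sigma$, and so
\[
|\rho_k-\rho_{k-1}|\le C\eps\ell\sum_{k^-<i<k}|\rho_i-\rho_{i-1}|+4\delta_k(1+\Sigma).
\]
For $S_k<\ell$ we simply have $\rho_k=1+O(\eps\ell)$. Each index $i$ occurs in at most $\ell^{a+2}$ windows. Summing over $k$ gives
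\[
\Sigma\le(C\eps\ell^{a+3}+4\eta_n)(1+\Sigma).
\]
Therefore $\rho_{k_n}\to1$ uniformly on $E_n$.

By \eqref{lr}, the likelihood ratio of the counts is $(c_{\varphi_1}/c_0)(1+o(1))$ uniformly on $E_n$. Both laws give $E_n$ a probability tending to one. This forces $c_{\varphi_1}/c_0\to1$, and the result follows.
\end{proof}

Put $u_n=\lceil2\log n/(s\log\omega)\rceil$, so that $u_n\lesssim\sqrt{\log n}$.

\begin{lemma}\label{osc}
Let $m\ge1$ and $\gamma_1,\dots,\gamma_m>0$. Suppose that, on $A_k$, every open word with $|\sigma|<u_n$ admits an index $j\ge1$ such that $j+m+1\le J$ and
\begin{equation}\label{gap}
|\xi_{j+i}-\xi_{j+i'}|\ge\gamma_{i'}\qquad\text{for }0\le i<i'\le m .
\end{equation}
Then
\[
\E[\delta_k]\le2n^{-2}+2\ell^{(a+2)m}\prod_{i=1}^m\frac2{\gamma_i}.
\]
\end{lemma}

\begin{proof}
The words with $|\sigma|\ge u_n$ contribute at most $\sum_{u\ge u_n}(2\ell\eps)^u\le2n^{-2}$. Complete each of the other words by zeros to a word of length $2\ell$. The weights $(\eps/2)^{|\sigma|}$ of all the words of length $2\ell$ sum to $(1+\eps)^{2\ell}\le2$. It therefore suffices to fix such a word, to let $j\ge1$ be the least index satisfying \eqref{gap}, and to bound
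\begin{equation}\label{one}
\E\Big[\one_{\{j+m+1\le J\le2\ell\}}\big|\E[e^{\ii\int\xi}\,|\,\Ob]\big|\Big].
\end{equation}

By Jensen's inequality, we may also condition on all the jump times except those with backward numbers $j+1,\dots,j+m$. Given the others, these $m$ times have density $m!/\Theta^m$ on a simplex, where $\Theta$ is the distance between the jumps numbered $j$ and $j+m+1$. If the Poisson process is extended to negative times, $\Theta$ has the Gamma law with shape $m+1$. So $\E[m!/\Theta^m]=1$. The counts cut the simplex into at most $\ell^{(a+2)m}$ cells. Thus \eqref{one} is at most $\ell^{(a+2)m}$ times the supremum of $|\int_{\text{cell}}e^{\ii\int\xi}|$, where the outer integral is with respect to Lebesgue measure.

A cell is a product of simplices, one for each bin containing some of the $m$ jumps, and the integral factorizes. Suppose that the jumps $j+i+1,\dots,j+i'$ are those of one bin, and that they range over an interval of length $b$. The gaps between them, and the two end gaps, carry the frequencies $\xi_{j+i},\dots,\xi_{j+i'}$. By the Hermite--Genocchi formula, the corresponding factor has the same modulus as the divided difference $f[\xi_{j+i},\dots,\xi_{j+i'}]$ of $f(x)=e^{\ii bx}$. Now
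\[
f[z_0,z_1,z_2,\dots]=\frac{f[z_1,z_2,\dots]-f[z_0,z_2,\dots]}{z_1-z_0}.
\]
By \eqref{gap} and induction, the factor is at most $\prod_{i<u\le i'}(2/\gamma_u)$ in modulus. Multiplying over the bins gives the lemma.
\end{proof}

The last lemma shows that the noisy sizes can be simulated from the counts on a slightly denser design.

\begin{lemma}\label{noise}
For every moderate design $\Sd$ there is a moderate design $\Sd'\supset\Sd$ with the following property. From the counts on $\Sd'$, the value $x_0$ and auxiliary randomness independent of $X$, one can generate data whose law is within $o(1)$ of the law of \eqref{obs2} in total variation, uniformly over $\F$.
\end{lemma}

\begin{proof}
We may assume that $\Sd$ has at most $\ell^a$ points in each interval of length one. For $S\in\Sd$, let
\[
\widetilde X=\int_{\max(S-\ell,0)}^S\kappa^{N(S)-N(v)}dv+x_0\kappa^{N(S)}\one_{\{S\le\ell\}} .
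\]
By \eqref{expf} and \eqref{forget}, $|X(S)-\widetilde X|$ has expectation at most $Cne^{-c\ell}$. So we may replace $X(S)$ by $\widetilde X$ in \eqref{obs2}.

For each $S$, add to the design $\ell+1$ grids of step $1/\ell$ on the interval of integration, with independent uniform shifts. The resulting design $\Sd'$ is moderate. The Riemann sums on these grids give estimators $X_0',\dots,X_\ell'$ of $\widetilde X$, which are independent and unbiased given the path. The integrand is monotone with values in $[0,1]$, so $|X_i'-\widetilde X|\le1/\ell$.

Let $\mathrm{He}_k$ be the monic Hermite polynomials of the standard Gaussian measure $\gamma$. They satisfy the hypercontractive bound $\|\mathrm{He}_k\|_{L^p(\gamma)}\le(p-1)^{k/2}\sqrt{k!}$ for $p\ge2$ \cite[Chapter 5]{Jan}. Put
\[
D(y)=\sum_{k=0}^\ell\frac{\mathrm{He}_k(y)}{k!}\prod_{i=1}^k\frac{X_i'-X_0'}\tau .
\]
Then $\int D\,d\gamma=1$ and $\|D-1\|_{L^\ell(\gamma)}\le\sum_{k\ge1}(2/(\tau\sqrt\ell))^k\le1/2$. The negative part of $D$ is at most $|D-1|^\ell$, so its integral is at most $2^{-\ell}$. Draw $y$ from the probability measure proportional to $\max(D,0)\,d\gamma$, and output $X_0'+\tau y$.

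Given the path and $X_0'$, the mean of $D$ is $\sum_{k\le\ell}\mathrm{He}_k\,z^k/k!$, where $z=(\widetilde X-X_0')/\tau$. This is within $2^{-\ell}$, in $L^2(\gamma)$, of the density $\sum_{k\ge0}\mathrm{He}_k\,z^k/k!$ of $\mathcal N(z,1)$ with respect to $\gamma$. Given the path, the outputs for different $S$ are therefore independent, and each has a law within $C2^{-\ell}$ of $\mathcal N(\widetilde X,\tau^2)$. It remains to sum over $S\in\Sd$.
\end{proof}

\subsection{Proof of Theorems \ref{thlow} and \ref{thar}(b)}\label{s46}

In all the cases considered, $g(\kappa)\ne1$ by assumption or by Proposition \ref{arith}. Suppose that $\omega$ is chosen so that, for every fixed $a$,
\begin{equation}\label{goal}
\max_k\E[\delta_k]\le n^{-1-c}.
\end{equation}
There are at most $n\ell^a$ windows. By Proposition \ref{tv} and Lemma \ref{noise}, the total variation distance between the laws of \eqref{obs2} under $\lambda_0$ and $\lambda_{\varphi_1}$ then tends to zero. Le Cam's two-point argument \cite[Chapter 2]{Tsy} and Lemma \ref{doob} give
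\begin{equation}\label{lecam}
\Rn\gtrsim\eps=\omega^{-s}\ell^{-3}.
\end{equation}
Fix $\eta\in(0,1)$. We check \eqref{goal} by means of Lemma \ref{osc}. Below, $A_k$ holds and $\sigma$ is an open word with $|\sigma|<u_n$.

\begin{proof}[The separated case]
Let $\kappa$ be $\vartheta$-separated. This covers $\kappa=\vartheta=1/2$. Take
\begin{equation}\label{choice}
\log\omega=(1+\eta)\sqrt{2\log(1/\vartheta)\log n},\qquad m=\Big\lfloor\frac{\log\omega}{\log(1/\vartheta)}\Big\rfloor .
\end{equation}
Let $\sigma_j$ be the first nonzero letter. Since $\sigma$ is open, it corresponds to a jump in $(S_{k-1},S_k]$. So $j\le\log n$ and $j+m+1\le J$. For $i<i'$, we have $\xi_{j+i'}-\xi_{j+i}=\pm\omega P(\kappa)$, where $P$ is monic of degree $i'$ with coefficients in $\{0,\pm1,\pm2\}$. Hence \eqref{gap} holds with $\gamma_i=c\,\omega\vartheta^i$. Since $\omega\ge\vartheta^{-m}$,
\[
\ell^{(a+2)m}\prod_{i=1}^m\frac2{\gamma_i}\le(C\ell^{a+2})^m\,\vartheta^{m(m-1)/2}=n^{-(1+\eta)^2+o(1)}.
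\]
This proves \eqref{goal}. As $\eta$ is arbitrary, \eqref{lecam} gives the second assertion of Theorem \ref{thlow}, and the first one for $\kappa=1/2$.
\end{proof}

For the two remaining cases we use a run of zero letters. Let $m\le\log n$. The zero letters of $\sigma$ form at most $u_n$ runs, so one run has length at least $(\ell/2-u_n)/u_n>2\log n$. Its jumps do not all lie in one bin. Since $\sigma$ is open, the frequency is nonzero somewhere along this run, and hence all along it. There is therefore an index $j\ge1$ such that
\[
j+m+1\le J,\qquad\xi_j\ne0,\qquad\sigma_{j+1}=\dots=\sigma_{j+m+1}=0 .
\]
Take the least such $j$. Then $\sigma_j\ne0$. Moreover $\xi_{j+i}=\kappa^i\xi_j$ for $i\le m$, so
\begin{equation}\label{run}
|\xi_{j+i}-\xi_{j+i'}|\ge(1-\kappa)\kappa^{i'}|\xi_j|\qquad\text{for }0\le i<i'\le m .
\end{equation}

\begin{proof}[The case $\kappa<1/2$]
Take \eqref{choice} with $\vartheta=\kappa$. Since $\sigma_j\ne0$, we have $|\xi_j|\ge\omega(1-2\kappa)/(1-\kappa)$. By \eqref{run}, condition \eqref{gap} holds with $\gamma_i=(1-2\kappa)\omega\kappa^i$. The previous computation applies, and Theorem \ref{thlow} is proved.
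\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thar}(b)]
Take $\omega=n^\eta$ and $m=\lceil2/\eta\rceil$. Then $u_n=\lceil2/(s\eta)\rceil$ does not depend on $n$. Let $j'<j$ be the largest index with $\xi_{j'}=0$. By the minimality of $j$, the word $\sigma_{j'+1},\dots,\sigma_j$ does not contain $m+1$ consecutive zeros. So $j-j'\le u_n(m+1)$. The nonzero number
\[
\xi_j/\omega=\sum_{j'<i\le j}\sigma_i\kappa^{j-i}
\]
therefore belongs to a finite set which does not depend on $n$. By \eqref{run}, condition \eqref{gap} holds with $\gamma_i=c\,\omega$. Lemma \ref{osc} gives $\E[\delta_k]\le n^{-2+o(1)}$, which implies \eqref{goal}. By \eqref{lecam}, $\Rn\gtrsim n^{-s\eta}\ell^{-3}$ for every $\eta\in(0,1)$, as required.
\end{proof}

\end{document}
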